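\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\pbb}{\mathbb{P}}
\newcommand{\calV}{\mathcal{V}}

\begin{document}
\title{A Short Proof of the Capacity Bounds for\\ Private Sequential Function Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $N$ non-colluding, unsynchronized servers hold $K$ independent, uniformly random invertible matrices of large dimension over a finite field. A user wants to apply all $K$ matrices, once each and in a secret order, to many independent uniform vectors. Each query to a server returns one matrix--vector product. Tahmasebi and Maddah-Ali showed that the capacity $C$, the best asymptotic number of desired products per query, satisfies $(1-\frac1N)/(1-\frac1{\max(K,N)})\le C\le 1$.

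We give a short, self-contained proof of both bounds that uses no entropy inequalities. For the upper bound, we fix all matrices but one and count the outputs that the user can produce. The count also gives a strong converse: for fixed $K$ and a fixed number of inputs, a scheme of rate above one gets all its outputs right with probability exponentially small in the dimension. For the lower bound, we recast the original scheme as a loop that updates an array of uniform vectors in place. Privacy then holds because no server sees a cell of the array unmasked twice.
\end{abstract}

\section{Introduction}\label{intro}

A user who delegates a computation may need to hide which computation is being performed. In \emph{private information retrieval} \cite{chor}, the secret is the index of a file stored at several servers. In \emph{private computation}, or \emph{private function retrieval} \cite{sun,mirmohseni}, it is the list of coefficients of a linear combination of files.

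In \emph{private sequential function computation}, introduced by Tahmasebi and Maddah-Ali \cite{TM}, the secret is the order in which $K$ linear functions are composed. The main theorem of \cite{TM} bounds the capacity of this problem from both sides. The same authors later considered linear combinations of compositions and colluding servers \cite{TM2}. The proof in \cite{TM} is the simplest earlier proof known to us, and it is our point of comparison.\footnote{Our description of \cite{TM2} is based on its abstract.}

In this paper, we prove the whole theorem, over every finite field, by a shorter route.
\begin{itemize}
\item The converse in \cite{TM} combines Fano's inequality, a four-part lemma on the entropy and rank of random matrices, a lemma on conditional mutual information, and a Markov chain argument that removes the queries one at a time. We replace these with one count. Once everything but one matrix is fixed, fewer than $M$ answers involving that matrix take too few values to specify $M$ output vectors.
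\item The achievability proof in \cite{TM} has one scheme for $K\le N$, a second for $K>N$, and a third for the inputs left over after division into batches. It proves feasibility by induction, and privacy by a factorization over blocks and a mutual information calculation. We use one loop for all $K$, all $N\ge2$ and any number of inputs. Real and dummy vectors sit in the same array and are treated alike. Feasibility is then automatic, and the first and last rounds need no separate argument.
\end{itemize}

The ingredients of the scheme are due to \cite{TM}: a pipeline of batches of $N-1$ vectors, one dedicated function per server, and one mask per batch for each remaining function. Our contribution to the lower bound is the in-place formulation and its analysis. Evaluating a linear map at a point through random shifts is a classical device \cite{BLR}, as is hiding an input from several oracles \cite{BF}. The converse is an elementary argument of the compression type familiar from oracle lower bounds; see, e.g., Gennaro and Trevisan \cite{GT}. Our proofs use no result from these works.

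Section \ref{prob_state} recalls the model, and Section \ref{main_result} states the theorem. Section \ref{motivation} gives two examples, on which the proofs do not depend. The scheme is described in Section \ref{achieve} and analyzed in Section \ref{proof_achieve}. Section \ref{proof_converse} proves the converse, and Section \ref{conclusion} closes with a discussion.

\textit{Notation: For integers $a\le b$, we write $[a:b]=\{a,\ldots,b\}$ and $X_{a:b}=(X_a,\ldots,X_b)$. The field $\F$ has $q$ elements, and vectors are columns.}

\section{Problem Statement}\label{prob_state}

We use the model of \cite{TM}. Each of $N$ servers knows the matrices $F_1,\ldots,F_K$, which are uniform over the invertible matrices in $\F^{L\times L}$. The user holds uniform inputs $W_1,\ldots,W_M\in\F^L$, a uniform permutation $\Sigma$ of $[1:K]$, and private randomness $U$. All these random objects are mutually independent. With $W=[W_1\ \cdots\ W_M]$, the user wants
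\[
Y=F_{\Sigma_K}\cdots F_{\Sigma_2}F_{\Sigma_1}W\in\F^{L\times M}.
\]

In a $(K,N,M,D,L)$ \emph{scheme}, the user makes $D$ queries in sequence. A query is a triple $(n,x,k)\in[1:N]\times\F^L\times[1:K]$, to which server $n$ answers $F_kx$. Each query is a function of $W$, $\Sigma$, $U$ and the earlier answers. At the end, the user computes an estimate $\widehat Y$ from $W$, $\Sigma$ and the answers.

The servers neither collude nor share a clock. Server $n$ observes only the ordered list $\widetilde Q_n$ of its own queries, and not their positions among all $D$ queries.

\begin{definition}
The rate of a scheme is $KM/D$. A rate $R$ is $M$-achievable if, for some $D$ with $KM/D\ge R$, there are $(K,N,M,D,L)$ schemes, $L=1,2,\ldots$, with the following properties.
\begin{itemize}
\item $[$Correctness$]$ For each $m\in[1:M]$, the probability that $\widehat Y$ and $Y$ differ in column $m$ tends to zero as $L\to\infty$.
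\item $[$Privacy$]$ For every $n$ and $L$, the pair $(\widetilde Q_n,F_{1:K})$ is independent of $\Sigma$.
\end{itemize}
\end{definition}

\begin{definition}
A positive number is an achievable rate if it is the limit, as $M\to\infty$, of $M$-achievable rates $R_M$. The capacity $C$ is the supremum of these numbers.
\end{definition}

\section{Main Results}\label{main_result}

\begin{theorem}[Tahmasebi and Maddah-Ali \cite{TM}]\label{thrm1}
For every finite field and all positive integers $K$ and $N$,
\[
\Big(1-\frac1N\Big)\Big/\Big(1-\frac1{\max(K,N)}\Big)\le C\le1,
\]
where the left side is read as $1$ when $K=N=1$.
\end{theorem}

\begin{remark}
As in \cite{TM}, the lower bound is attained with zero error and exact privacy for every $L$.
\end{remark}

\begin{remark}
The upper bound comes in a quantitative form. By Lemma \ref{count} below, any scheme with $D<KM$, private or not, satisfies $\pbb(\widehat Y=Y)\le(K+q^M)q^{-L}$.
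\end{remark}

\section{Motivation and Examples}\label{motivation}

\begin{example}[$K=3$ and $N=2$]
Suppose that the user wants $F_1F_3F_2W$. It stores the inputs in cells $B_0,\ldots,B_{M-1}$ and puts independent uniform vectors in the cells on either side. In round $t=1,\ldots,M+2$, it draws a uniform mask $Z_t$ and performs three updates:
\[
\begin{array}{|l|c|c|}\hline
\mbox{\small UPDATE}&\mbox{\small SERVER 1}&\mbox{\small SERVER 2}\\\hline
B_{t-3}\leftarrow F_1B_{t-3}&F_1B_{t-3}&-\\
B_{t-1}\leftarrow F_2B_{t-1}&-&F_2B_{t-1}\\
B_{t-2}\leftarrow F_3B_{t-2}&F_3(B_{t-2}+Z_t)&F_3Z_t\\\hline
\end{array}
\]
The input in cell $i$ is multiplied by $F_2,F_3,F_1$ in rounds $i+1,i+2,i+3$. Another order of composition would change only the offsets $3,1,2$. In each round, a server sees a cell that it has not seen unmasked before, and a freshly masked vector. The rate is $3M/(4M+8)$, which tends to $3/4$.
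\end{example}

\begin{example}[$K=M=2$ and $D=3$]
A scheme need not compute the intermediate products, so it takes an argument to rule out three queries. In every run, one of the two matrices is queried at most once. Fix everything except $F_1$, with $W$ of rank two. The runs that query $F_1$ at most once produce at most $q^L$ different estimates, whereas $Y$ is uniform over about $q^{2L}$ matrices. Such runs contribute at most about $q^{-L}$ to the probability of success. The same holds for $F_2$.
\end{example}

\section{The Achievable Scheme}\label{achieve}

If $N=1$, the user evaluates all $K!$ compositions in a fixed order. This is correct and private, and its rate $1/K!$ meets the lower bound. In this section and the next, let $N\ge2$.

Put $b=\lceil M/(N-1)\rceil$ and $T=b+K-1$. The user keeps an array of cells $B_i\in\F^{L\times(N-1)}$, $i\in[1-K:T-1]$. Initially, the first $M$ columns of $[B_0\ \cdots\ B_{b-1}]$ are the inputs, and every other column of the array is a fresh uniform vector. Let $\pi_k$ be the position of $F_k$ in the composition, so that $\Sigma_{\pi_k}=k$. The scheme is the loop
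\begin{equation}\label{loop}
\text{for } t=1,\ldots,T:\qquad\text{for } k=1,\ldots,K:\qquad B_{t-\pi_k}\leftarrow F_kB_{t-\pi_k}.
\end{equation}
To multiply a cell with columns $x_1,\ldots,x_{N-1}$ by $F_k$, the user proceeds as follows.
\begin{itemize}
\item \emph{Direct update} ($k\le N$). It asks server $k$ for $F_kx_1,\ldots,F_kx_{N-1}$.
\item \emph{Masked update} ($k>N$). It draws a fresh uniform $Z\in\F^L$. It asks each server $n<N$ for $F_k(x_n+Z)$ and server $N$ for $F_kZ$, and subtracts the last answer from the others.
\end{itemize}

\section{Achievability Proof of Theorem \ref{thrm1}}\label{proof_achieve}

\subsection{Proof of Correctness}

Cell $i\in[0:b-1]$ is updated exactly in rounds $i+1,\ldots,i+K$, and in round $i+j$ it is multiplied by $F_{\Sigma_j}$. At the end, the first $M$ columns of $[B_0\ \cdots\ B_{b-1}]$ therefore form $Y$. Each of them is an answer or a difference of two answers.

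\subsection{Proof of Privacy}

Fix a server $n$, and condition on any values of $F_{1:K}$ and $\Sigma$. The sequence of function indices in $\widetilde Q_n$ does not depend on these values. The vectors in $\widetilde Q_n$ are of two kinds.

The direct updates, present if $n\le K$, show the server the \emph{distinct} cells $B_{t-\pi_n}$, $t\in[1:T]$, once each. Since the masks cancel, each cell when shown is a fixed invertible matrix times its initial content. These vectors are thus jointly uniform, and they are functions of the initial array.

Every other vector is a function of the initial array plus a mask, and the server meets each mask only once. Given the initial array, these vectors are also jointly uniform.

Hence all the vectors in $\widetilde Q_n$ are jointly uniform, whatever the values of $F_{1:K}$ and $\Sigma$. So $\widetilde Q_n$ is independent of $(F_{1:K},\Sigma)$. As $F_{1:K}$ is independent of $\Sigma$, privacy follows.

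\subsection{Computation of the Rate}

An update costs $N-1$ queries, and one more if it is masked. Since $M/T\to N-1$ as $M\to\infty$,
\[
\frac{KM}{D}=\frac{KM}{T\big(K(N-1)+\max(K-N,0)\big)}\longrightarrow
\begin{cases}
1,&K\le N,\\[4pt]
\dfrac{K(N-1)}{N(K-1)},&K>N.
\end{cases}
\]
This is the lower bound of Theorem \ref{thrm1}.\qed

\section{Converse Proof of Theorem \ref{thrm1}}\label{proof_converse}

\begin{lemma}\label{count}
Every $(K,N,M,D,L)$ scheme with $D<KM$ satisfies $\pbb(\widehat Y=Y)\le(K+q^M)\,q^{-L}$.
\end{lemma}

\begin{proof}
We may assume $L\ge M$, since otherwise the bound exceeds one. Let $\calV$ be the set of matrices of rank $M$ in $\F^{L\times M}$. For each nonzero $c\in\F^M$, we have $\pbb(Wc=0)=q^{-L}$, so $\pbb(W\notin\calV)\le q^{M-L}$.

Let $E_k$ be the event that $W\in\calV$, $\widehat Y=Y$, and $F_k$ is queried at most $M-1$ times. As $D<KM$, every run queries some matrix at most $M-1$ times. By the union bound, it suffices to show that $\pbb(E_k)\le q^{-L}$ for each $k$.

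Fix $k$, and condition on any values of $W\in\calV$, $\Sigma$, $U$ and all $F_j$ with $j\ne k$. Only $F_k$ remains random, and it is still uniform. We make two observations.
\begin{itemize}
\item \emph{$Y$ is uniform on $\calV$.} Indeed, $Y=PF_kX$ for a fixed invertible $P$ and a fixed $X\in\calV$. The matrix $PF_k$ is uniform on the group of invertible matrices, which acts transitively on $\calV$.
\item \emph{The runs that query $F_k$ at most $M-1$ times yield at most $q^{L(M-1)}$ values of $\widehat Y$.} For such a run, list the answers to the queries for $F_k$ in order, and pad the list with zero vectors to length $M-1$. Two runs with the same list coincide: as long as they agree, they make the same next query and receive the same answer, either from a fixed $F_j$ or from the same entry of the list.
\end{itemize}
Thus $E_k$ forces a uniform element of $\calV$ to lie in a fixed set of size at most $q^{L(M-1)}$. Averaging over the conditioning, and using $\pbb(W\in\calV)=|\calV|/q^{LM}$, we obtain
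\[
\pbb(E_k)\le\frac{|\calV|}{q^{LM}}\cdot\frac{q^{L(M-1)}}{|\calV|}=q^{-L}.\qedhere
\]
\end{proof}

For fixed $M$, correctness and a union bound over the columns give $\pbb(\widehat Y=Y)\to1$ as $L\to\infty$. By Lemma \ref{count}, this requires $D\ge KM$. Every $M$-achievable rate is therefore at most one, and so $C\le1$.\qed

\section{Conclusion and Discussion}\label{conclusion}

We have derived both capacity bounds of \cite{TM} from elementary facts about uniform distributions. The lower bound uses that invertible maps and fresh masks leave a server with uniform vectors. The upper bound uses that a uniform target is unlikely to lie in a short list.

The bounds differ when $K>N$, and we do not close this gap. Tahmasebi and Maddah-Ali conjecture that their scheme is optimal \cite{TM}. Any better upper bound must use the privacy constraint, because without it the user can evaluate the composition directly with $KM$ queries.

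\end{document}
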